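\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\df}{\mathrm d}
\newcommand{\prt}{\partial}
\newcommand{\ba}{\bar\alpha}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{center}
{\large\bfseries Derivatives of the log-likelihood for a L\'evy driven SDE:\\
the exact H\"older threshold for the drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
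\end{center}

{\itshape We study the equation $\df X_t=a_\theta(X_t)\df t+\df Z_t$ in $\R^d$, where the small jumps of the L\'evy process $Z$ satisfy an Orey--Picard lower bound of order $\alpha\in(0,1)$. Suppose that the derivatives of the drift of order $i=0,\dots,k$ in $\theta$ have H\"older smoothness $\beta-i(1-\alpha)$ in $x$, and that either those of positive order are bounded or $Z$ has a finite $k$-th moment. We prove that for $\beta>(k+1)(1-\alpha)$ the transition density has $k$ jointly continuous derivatives in $\theta$. We also obtain an integral representation and moment bounds for the derivatives of the log-likelihood. For every $k\geq1$ and $\alpha\in(0,1)$, a scalar example with tempered stable noise shows that continuous differentiability can fail at $\beta=(k+1)(1-\alpha)$. For the second derivative, the three bounded $x$-derivatives of the drift assumed earlier are thus replaced, for these noises, by the exact condition $\beta>3(1-\alpha)$.

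\smallskip
Key words: likelihood function, L\'evy driven SDE, H\"older drift, score, Schauder estimate.}

\section*{Introduction}

Consider a L\'evy process $Z=Z^0+J$ in $\R^d$, where
$$
Z^0_t=\int_0^t\int_{|u|\leq1}u\,\tilde\nu(\df s,\df u),\qquad
J_t=ct+\int_0^t\int_{|u|>1}u\,\nu(\df s,\df u).
$$
Here $\nu$ is the jump measure of $Z$, its intensity is $\df s\,\mu(\df u)$, and $\tilde\nu$ is its compensated version. We fix $\alpha\in(0,1)$, write $\ba=1-\alpha$, and impose a lower bound on the small jumps of the kind used by Orey \cite{Orey} and Picard \cite{Picard}.

\medskip\noindent\textbf{N.} There are a measure $\mu_0\leq\mu$ and $c_0>0$ such that, for all $r\in(0,1]$ and all unit vectors $\mathbf e$,
\begin{itemize}
\item[(i)] $V(r):=\int_{|u|\leq r}|u|^2\mu_0(\df u)\geq c_0r^{2-\alpha}$;
\item[(ii)] $\int_{|u|\leq r}(u\cdot\mathbf e)^2\mu_0(\df u)\geq c_0V(r)$.
\end{itemize}

For $d=1$ only (i) is a restriction. Condition \textbf{N} holds if, near the origin, $\mu$ dominates a non-degenerate stable L\'evy measure of index at least $\alpha$. This covers the usual tempered, one-sided and cylindrical stable processes. It also holds for atomic measures such as $\sum_{n\geq1}2^{n\alpha}\delta_{2^{-n}}$. Our model is
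\be\label{sde}
\df X_t=a_\theta(X_t)\df t+\df Z_t,\qquad\theta\in\Theta,
\ee
where $\Theta\subset\R^m$ is open. The likelihood of discrete observations of $X$ is a product of transition densities $p^\theta_t(x,y)$. We ask how smooth the drift has to be in $x$ for these densities to be $k$ times differentiable in $\theta$.

For $d=m=1$, Ivanenko and Kulik \cite{IK} treated $k=1$ and Ivanenko \cite{Iv} treated $k=2$. Using Malliavin calculus, they showed that the derivative is jointly continuous and equals $p^\theta_t$ times the conditional expectation of a weight. Both papers require three bounded $x$-derivatives of $a_\theta$ and of $\prt_\theta a_\theta$. Their hypothesis on the noise, called \textbf{H}, asks for a moment of order $2+\kappa$, a positive $C^2$ L\'evy density $\sigma$ near the origin with $|u\sigma'|+|u^2\sigma''|\leq C\sigma$, and $\mu(|u|\geq\eps)/\log(1/\eps)\to\infty$ as $\eps\to0$.

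For a fixed drift, much less smoothness is needed. If $Z$ is rotationally invariant and $\alpha$-stable and the drift is $\beta$-H\"older with $\beta>1-\alpha$, then the transition density exists and is continuous. See Kulik \cite{Ku} and Menozzi and Zhang \cite{MZ}, who also estimate $\prt_tp$ and $\nabla_x\log p$, respectively. For $\beta<1-\alpha$ uniqueness can fail \cite{TTW}. Schauder-type estimates in the range $\beta>1-\alpha$ are proved in \cite{Si,CMP,CZZ,LiZ}, and for all non-degenerate stable operators in the recent paper \cite{LZ}. Stability of the density under a change of coefficients is studied in \cite{Hu}, with no drift when $\alpha\leq1$. We know of no result that gives the smoothness of the drift needed for differentiability in a parameter in this range of $\alpha$.

We show that each derivative in $\theta$ costs exactly $1-\alpha$ derivatives in $x$, so that the condition for $k$ derivatives is
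$$
\beta>(k+1)(1-\alpha).
$$
This holds in any dimension and without a L\'evy density, and the strict inequality cannot be relaxed. The activity assumption in \textbf{N} is polynomial, whereas that in \textbf{H} is logarithmic, so the noises in \textbf{H} that violate \textbf{N} for every $\alpha$ are not covered. Some such restriction is unavoidable: our example shows that no H\"older exponent below $3$ works for $k=2$ on the whole class \textbf{H}.

\section{Main results}

Put $\br x=(1+|x|^2)^{1/2}$. For $s=n+\delta$ with an integer $n\geq0$ and $\delta\in(0,1]$, let
$$
[f]_s=\sum_{1\leq l\leq n}\|\nabla^lf\|_\infty+\sup_{0<|x-y|\leq1}\frac{|\nabla^nf(x)-\nabla^nf(y)|}{|x-y|^\delta}.
$$
This seminorm allows linear growth, and $[f]_{s'}\leq C[f]_s$ for $s'\leq s$. The letter $\iota$ denotes a multi-index for derivatives in $\theta$. Given an integer $k\geq0$ and $\beta>k\ba$, we assume the following.

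\medskip\noindent\textbf{A.}
\begin{itemize}
\item[(i)] The derivatives $\prt^\iota_\theta a_\theta(x)$, $|\iota|\leq k$, are continuous in $(\theta,x)$, and $|\prt^\iota_\theta a_\theta(0)|+[\prt^\iota_\theta a_\theta]_{\beta-|\iota|\ba}$ is bounded in $\theta$.
\item[(ii)] For some $\ell\in[0,1]$ we have $|\prt^\iota_\theta a_\theta(x)|\leq C\br x^\ell$ for $1\leq|\iota|\leq k$, and $\int_{|u|>1}|u|^{k\ell}\mu(\df u)<\infty$.
\end{itemize}
If $\ell=0$, no moment of $Z$ is required. If $Z$ has a finite $k$-th moment, then (ii) with $\ell=1$ follows from (i).

We write $\E^\theta_x$ for the expectation when $X$ solves \eqref{sde} with $X_0=x$. In this section, constants are uniform in $x,y,\theta$ and in $t$ from a compact subset of $(0,\infty)$.

\begin{thm}\label{T1}
Assume \textbf{N} and \textbf{A} with $\beta>(k+1)(1-\alpha)$. Then \eqref{sde} has a weak solution, unique in law, and it is a Markov process with a transition density $p^\theta_t(x,y)$. The derivatives $\prt^\iota_\theta p^\theta_t(x,y)$, $|\iota|\leq k$, exist and are continuous in $(t,x,y,\theta)\in(0,\infty)\times\R^d\times\R^d\times\Theta$. For $0<s<\beta-(|\iota|+1)(1-\alpha)$,
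\be\label{hold}
\|\prt^\iota_\theta p^\theta_t(x,\cdot)\|_\infty+[\prt^\iota_\theta p^\theta_t(x,\cdot)]_s\leq C\br x^{\ell|\iota|}.
\ee
\end{thm}

The proof also shows that $X_t$ has a conditional density $p^{\theta,J}_t(x,y)$ given $J$, which is continuous in $y$ and $k$ times differentiable in $\theta$. When $p^\theta_t(x,y)>0$, let $\E^{t,\theta}_{x,y}$ denote the conditional expectation of a functional of $(J,X_t)$ given $X_t=y$. It is defined by Bayes' formula: the law of $J$ is multiplied by $p^{\theta,J}_t(x,y)/p^\theta_t(x,y)$. Put
$$
\Xi^\iota_t=\frac{(\prt^\iota_\theta p^{\theta,J}_t)(x,X_t)}{p^{\theta,J}_t(x,X_t)},\qquad
G^{\iota,\theta}_t(x,y)=\begin{cases}\E^{t,\theta}_{x,y}\Xi^\iota_t,&p^\theta_t(x,y)>0,\\0,&p^\theta_t(x,y)=0.\end{cases}
$$
The density may vanish on a set that moves with $\theta$ \cite[Example 1]{IK}, so \eqref{hold} alone does not control these ratios.

\begin{thm}\label{T2}
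Under the assumptions of Theorem \ref{T1}, let $1\leq|\iota|\leq k$. Then at every point
\be\label{rep}
\prt^\iota_\theta p^\theta_t(x,y)=G^{\iota,\theta}_t(x,y)\,p^\theta_t(x,y),
\ee
and $\E^\theta_xG^{\iota,\theta}_t(x,X_t)=0$. If $\gamma\geq1$ and $\int_{|u|>1}|u|^{\gamma\ell|\iota|}\mu(\df u)<\infty$, then
\be\label{mom}
\E^\theta_x|G^{\iota,\theta}_t(x,X_t)|^\gamma\leq\E^\theta_x|\Xi^\iota_t|^\gamma\leq C\br x^{\gamma\ell|\iota|}.
\ee
If $\ell=0$, then also $|\prt^\iota_\theta p^\theta_t(x,y)|\leq C_\delta\,p^\theta_t(x,y)^{1-\delta}$ for every $\delta\in(0,1)$.
\end{thm}

\begin{thm}\label{T3}
Let $d=m=1$, $\Theta=(-1,1)$, $k\geq1$, $\alpha\in(0,1)$ and $\beta=(k+1)(1-\alpha)$. Take $c=0$ and
$$
\mu(\df u)=e^{-|u|}|u|^{-1-\alpha}\df u,\qquad a_\theta(x)=\theta+x_+^\beta\chi(x),
$$
where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then \textbf{N} and \textbf{A} hold with $\ell=0$, the transition density exists and is continuous, and $p^0_t(x,0)>0$ for some $(t,x)$. For every such $(t,x)$, there is no neighbourhood of $(t,x,0,0)$ on which $\prt^k_\theta p$ exists and is continuous.
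\end{thm}

\begin{rem}\label{R1}
Under the assumptions of Theorem \ref{T1}, the function $\log p^\theta_t(x,y)$ has $k$ continuous derivatives in $\theta$ on the open set $\{p>0\}$. For $m=1$ and $k\geq2$ we have there
$$
\prt^2_\theta\log p^\theta_t(x,y)=\E^{t,\theta}_{x,y}\Xi^2_t-\big(\E^{t,\theta}_{x,y}\Xi^1_t\big)^2 .
$$
Under the moment condition of \eqref{mom},
\be\label{logmom}
\E^\theta_x\big|(\prt^\iota_\theta\log p^\theta_t)(x,X_t)\big|^\gamma\leq C\br x^{\gamma\ell|\iota|}.
\ee
For $|\iota|=2$, $\ell=1$ and a moment of order $2+\kappa$, this covers all $1\leq\gamma\leq1+\kappa/2$.
\end{rem}

\begin{rem}
Every drift allowed in \cite[Theorem 1]{Iv} satisfies \textbf{A}(i) with $k=2$ and $\beta=3-2\alpha>3\ba$. Theorems \ref{T1} and \ref{T2} allow much rougher drifts. For instance, let $a_\theta=\theta a$ with $\Theta$ bounded, and let $Z$ have finite variance. For the second derivative it suffices that $a$ is Lipschitz if $\alpha>2/3$, and $1/2$-H\"older if $\alpha>5/6$. For tempered stable noise of index at least $1$, any positive H\"older exponent suffices for every $k$, since \textbf{N} then holds for all $\alpha<1$. In the other direction, the noise in Theorem \ref{T3} satisfies \textbf{H}, and $3(1-\alpha)\to3$ as $\alpha\to0$.
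\end{rem}

\begin{rem}
The weights $\Xi^\iota_t$ are less explicit than the Malliavin weights of \cite{IK,Iv}. Those contain derivatives of $\sigma$ and $a_\theta$ that need not exist here. Where both sets of assumptions hold, \eqref{rep} shows that the functions $G$ are the same.
\end{rem}

\section{Proof of Theorem \ref{T1}}

Conditioning on $J$ will reduce the problem to bounded jumps and a time-dependent drift, so we begin with that setting. Fix $T>0$ and numbers $\beta_*,s_0$ with
$$
\ba<\beta_*<\min(\beta,1),\qquad k\ba<s_0<\beta-\ba.
$$
Put $s_i=s_0-i\ba$, so that $s_k>0$. We write $f_{[r]}=r^{-d}f(\cdot/r)$, and fix a smooth probability density $\varphi$ supported in the unit ball with $\varphi(0)>0$.

\begin{dfn}
A pair $(\mu,b)$ is \emph{admissible} with constant $K\geq1$ if:
\begin{itemize}
\item $\mu$ is carried by $\{|u|\leq1\}$, $\int|u|^2\mu(\df u)\leq K$, and \textbf{N} holds with $c_0=1/K$;
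\item $b_\theta(t,y)$ is defined for $\theta$ in an open ball, is measurable in $t\in[0,T]$, and for each $t$ satisfies \textbf{A}(i) with the bound $K$.
\end{itemize}
The drift $b$ is \emph{smooth} if all $\nabla_y^n\prt^\iota_\theta b$ with $n\geq1$ and $|\iota|\leq k$ are bounded.
\end{dfn}

For an admissible pair we consider
\be\label{Y}
\df Y_t=b_\theta(t,Y_t)\df t+\df Z^0_t,
\ee
and denote the generator of $Z^0$ by $\cL$. Constants will depend on the pair only through $K$. In particular, they do not depend on the radius of the ball or on the additional derivatives of a smooth drift. We have $|b|\leq C\br y$ and
\be\label{mod}
|b_\theta(t,y)-b_\theta(t,z)|\leq C\big(|y-z|^{\beta_*}+|y-z|\big).
\ee
By Gronwall's lemma, $\E\sup_{t\leq T}\br{Y_t}^N\leq C_N\br x^N$ for $Y_0=x$ and all $N\geq0$. The drifts $b^\eps=b*\varphi_{[\eps]}$, $\eps\leq1$, are smooth and admissible with a common constant, and $\|b^\eps-b\|_\infty\leq C\eps^{\beta_*}$.

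For smooth $b$, equation \eqref{Y} is solved pathwise by a flow of diffeomorphisms $Y_{r,t}$. The derivatives of the flow and of its inverse, of any order in $x$ and of order at most $k$ in $\theta$, are bounded by polynomials in $\br x$ and $\sup|Z^0|$. Also $\br x\leq C(1+\sup|Z^0|)\br{Y_{r,t}(x)}$, and likewise for the inverse. Since $\sup|Z^0|$ has all moments, the backward and forward Kolmogorov equations preserve the Schwartz space $\cS$. Their solutions, and the $\theta$-derivatives of these, are \emph{regular}: they are indefinite time integrals of bounded $\cS$-valued functions.

For almost every $t$, a regular function is differentiable in $t$ at all $y$ simultaneously. We shall use the following elementary fact. If $F(t,y)$ is Lipschitz in $t$ uniformly in $y$, then $\sup_yF(t,y)$ is Lipschitz, and its derivative equals $\prt_tF$ at any maximum point, whenever both derivatives exist.

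Next we recall the Littlewood--Paley decomposition \cite[Chapter 2]{BCD}. Let $\Delta_jf=\Phi_j*f$, $j\geq0$, where $\hat\Phi_0$ is smooth and radial, equals $1$ for $|\lambda|\leq1$ and vanishes for $|\lambda|\geq2$, and $\hat\Phi_j(\lambda)=\hat\Phi_0(2^{-j}\lambda)-\hat\Phi_0(2^{1-j}\lambda)$ for $j\geq1$. For $s,N\in\R$ put
$$
|f|_N=\sup_y\br y^N|f(y)|,\qquad\|f\|_{s,N}=\sup_{j\geq0}2^{js}|\Delta_jf|_N .
$$
The kernels decrease rapidly and $\br y^N\leq C\br z^N\br{y-z}^{|N|}$, so the usual inequalities hold with these weights. Thus $\|\nabla f\|_{s-1,N}\leq C\|f\|_{s,N}$. For $s>0$, the norm $\|f\|_{s,N}$ controls $|f|_N$ and the local H\"older norms of order less than $s$, uniformly over $\R^d$ if $N\geq0$. For $z=\Delta_jf$ and $j\geq1$, Bernstein's inequalities give
\be\label{bern}
C_1^{-1}|z|_N\leq2^{-j}|\nabla z|_N\leq C_1|z|_N,\qquad|\nabla^2z|_N\leq C_12^j|\nabla z|_N .
\ee
For $j\geq3$ let $S_j=\sum_{i\leq j-3}\Delta_i$ and $\tilde\Delta_j=\sum_{|i-j|\leq3}\Delta_i$. Taylor's formula gives $\|f-S_jf\|_\infty\leq C2^{-js}[f]_s$, and a comparison of spectra gives $\Delta_j(S_jf\cdot v)=\Delta_j(S_jf\cdot\tilde\Delta_jv)$. Hence
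\be\label{prod}
\|fv\|_{s,N-1}\leq C\big(|f(0)|+[f]_s\big)\|v\|_{s,N},\qquad s>0.
\ee

\begin{lem}\label{L1}
Let $\mu$ satisfy \textbf{N} with $c_0=1/K$. Let $r,\eps\in(0,1]$, $B>0$ and $C_2\geq1$. If $r|\nabla f(y)|\geq\eps B$, and $r^2|\nabla^2f|\leq C_2B$ on the ball of radius $r$ about $y$, then
$$
\int_{|u|\leq r}\big(f(y\pm u)-f(y)\big)^2\mu(\df u)\geq c\,\eps^4r^{-\alpha}B^2,\qquad c=c(K,C_2)>0.
$$
\end{lem}

\begin{proof}
Let $h=\eps r/(C_2\sqrt K)$. For $|u|\leq h$, the integrand is at least $\frac12(u\cdot\nabla f(y))^2-\frac14C_2^2B^2r^{-4}h^2|u|^2$. By \textbf{N}(ii), its integral over $\{|u|\leq h\}$ against $\mu_0$ is at least $V(h)\eps^2B^2/(4Kr^2)$. Now apply \textbf{N}(i).
\end{proof}

The next lemma is a weighted Schauder estimate. Estimating each dyadic block together with a commutator follows \cite{CZZ,LiZ}; see also \cite{LZ}. The maximum principle is applied to a block and its gradient together, as in Bernstein's classical method.

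\begin{lem}\label{L2}
Let $(\mu,b)$ be admissible with $b$ smooth, and let $0<s<\beta-\ba$ and $N\in\R$. Let $v$ be a regular solution of one of the equations
\begin{align}
\prt_tv&=\cL^*v-\dv(bv)+f,\label{F}\\
\prt_tv&=\cL v+\nabla(b\cdot v)+f,\label{B}
\end{align}
where in \eqref{B} $v$ is a gradient field. Then
$$
\sup_t\|v_t\|_{s,N}\leq C\Big(\|v_0\|_{s,N}+\sup_t\|f_t\|_{s-\alpha,N}\Big).
$$
\end{lem}

\begin{proof}
Put $\cA=\prt_t-\cL^*+b\cdot\nabla$ for \eqref{F}, and $\cA=\prt_t-\cL-b\cdot\nabla$ for \eqref{B}. Let $\Psi$ be $\Phi_j$ or $2^{-j}\prt_i\Phi_j$. Each component of $\cA(\Psi*v)-\Psi*f$ is a finite sum of terms
\be\label{comm}
\mathcal R(y)=\pm\int\prt_l\Psi(y-z)\big(b(z)-b(y)\big)v(z)\df z,
\ee
where $b$ and $v$ stand for components. For \eqref{B} this uses $\prt_iv_l=\prt_lv_i$.

For $j\geq3$, split $b=(b-S_jb)+S_jb$. The first part contributes at most $C2^{j(1-\beta)}|v|_N$ to $|\mathcal R|_N$. In the second part, $v$ can be replaced by $\tilde\Delta_jv$, and $\|\nabla S_jb\|_\infty\leq C2^{j(1-\beta_*)}$ by \eqref{mod}. So it contributes at most $C2^{j(1-\beta_*)}|\tilde\Delta_jv|_N$. For $j\leq2$, \eqref{mod} gives $|\mathcal R|_N\leq C|v|_N$. Consequently
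\be\label{comm2}
|\mathcal R|_N\leq C2^{j(\alpha-s-\eps_0)}\|v\|_{s,N},\qquad\eps_0=\min(\beta_*-\ba,\ \beta-\ba-s)\in(0,\alpha).
\ee

Let $j\geq1$ and let $z$ be a component of $\Delta_jv$. Put
$$
W=\big(z/(2C_1),\ 2^{-j}\nabla z\big),\qquad M(t)=|W_t|_N .
$$
By \eqref{bern}, $M$ is comparable to $|z|_N$. Suppose $M(t)>0$, let $y$ maximize $\br y^N|W_t(y)|$, and put $B=|W_t(y)|$. By \eqref{bern}, $|z(y)|/(2C_1)\leq B/2$, and hence $2^{-j}|\nabla z(y)|\geq B/2$. Also $2^{-2j}|\nabla^2z|\leq CB$ on the unit ball about $y$. Lemma \ref{L1} with $r=2^{-j}$ gives, at $y$,
$$
\cA|W|^2=2W\cdot\cA W-\int|W(y\pm u)-W(y)|^2\mu(\df u)\leq2B|\cA W|-c2^{j\alpha}B^2 .
$$
The function $|W|^2-M^2\br\cdot^{-2N}$ has its maximum at $y$. Since the jumps are bounded and $b$ grows at most linearly,
$$
(\prt_t-\cA)|W|^2(y)\leq M^2\big((\prt_t-\cA)\br\cdot^{-2N}\big)(y)\leq CB^2 .
$$
Adding the two inequalities, we obtain
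$$
M'\leq(C-c2^{j\alpha})M+|\cA W|_N\quad\text{for a.e. }t .
$$
For $j=0$ the same inequality holds with $W=z$, after enlarging $C$.

Integrate it, and use \eqref{comm2} and $2^{j(\alpha-\eps_0)}e^{-c2^{j\alpha}h}\leq Ch^{\eps_0/\alpha-1}$. This gives
$$
\|v_t\|_{s,N}\leq C\Big(\|v_0\|_{s,N}+\sup_r\|f_r\|_{s-\alpha,N}\Big)+C\int_0^t(t-r)^{\eps_0/\alpha-1}\|v_r\|_{s,N}\df r .
$$
Multiply by $e^{-\lambda t}$ and take the supremum over $t$, which is finite because $v$ is regular. For large $\lambda$ the last term is absorbed in the left-hand side.
\end{proof}

\begin{prop}\label{P1}
Let $(\mu,b)$ be admissible. There is a function $q^\theta_t(x,y)$, $0<t\leq T$, such that for every weak solution of \eqref{Y} with $Y_0=x$ the variable $Y_t$ has density $q^\theta_t(x,\cdot)$. The derivatives $\prt^\iota_\theta q$, $|\iota|\leq k$, are jointly continuous and are the locally uniform limits of the same derivatives for $b^\eps$. For some $P>0$ and all $N$,
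\be\label{qb}
\|\prt^\iota_\theta q^\theta_t(x,\cdot)\|_{s_{|\iota|},N}\leq C_Nt^{-P},\qquad|x|\leq1 .
\ee
\end{prop}

\begin{proof}
A superscript $\iota$ denotes $\prt^\iota_\theta$. We write $\sum'$ for a sum over $\iota'\leq\iota$, $\iota'\neq\iota$, with the coefficients $\binom{\iota}{\iota'}$. In Steps 1 and 2 the drift is smooth.

\emph{Step 1: the backward equation.} For $g\in\cS$ let $U_r(x)=\E g(Y_{r,t}(x))$. After time reversal, $\nabla U^\iota$ solves \eqref{B} with $f=\sum'\nabla(b^{\iota-\iota'}\cdot\nabla U^{\iota'})$. Let $i=|\iota|\geq1$. The exponents were chosen so that
\be\label{count}
s_i-\alpha+1=s_{i-1}\leq s_{|\iota'|},\qquad s_{i-1}<\beta-i\ba\leq\beta-|\iota-\iota'|\ba .
\ee
Hence \eqref{prod} gives $\|f\|_{s_i-\alpha,N-i}\leq C\sum'\|\nabla U^{\iota'}\|_{s_{|\iota'|},N-|\iota'|}$. By Lemma \ref{L2} and induction on $|\iota|$,
\be\label{back}
\sup_{r\leq t}\|\nabla U^\iota_r\|_{s_{|\iota|},N-|\iota|}\leq C\|g\|_{s_0+1,N},\qquad N\in\R,\quad|\iota|\leq k .
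\ee
For $\iota\neq0$, It\^o's formula gives
\be\label{duh}
U^\iota_0(x)=\int_0^t\E\,h_r(Y_{0,r}(x))\df r,\qquad h_r={\sum}'\,b^{\iota-\iota'}(r,\cdot)\cdot\nabla U^{\iota'}_r .
\ee
Using the moment bounds for $Y$, we conclude that for $|\iota|\leq k$ and all $N\in\R$
\be\label{back2}
|U^\iota_0(x)|+|\nabla U^\iota_0(x)|\leq C\|g\|_{s_0+1,N},\qquad|x|\leq2 .
\ee

\emph{Step 2: the forward equation.} Let $Y_0$ have density $v_0=\varphi_{[\eta]}(\cdot-x)$, where $|x|\leq1$ and $\eta\leq1$, and let $v_t$ be the density of $Y_t$. Then $\int gv^\iota_t=\int U^\iota_0v_0$. Take $g=\Phi_j(y-\cdot)$ and $D=s_0+d+1$. For $N\geq0$ we have $\|g\|_{s_0+1,-N}\leq C2^{jD}\br y^{-N}$. So \eqref{back2} yields
\be\label{rough}
\sup_{t\leq T}\|v^\iota_t\|_{-D,N}\leq C_N\quad\text{for all }N .
\ee
Put $P=(s_0+D)/\alpha$, $i=|\iota|$ and $M_\iota=\sup_tt^P\|v^\iota_t\|_{s_i,N-i}<\infty$. The function $t^Pv^\iota_t$ solves \eqref{F} with zero initial value and
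$$
f=Pt^{P-1}v^\iota-{\sum}'\dv\big(b^{\iota-\iota'}t^Pv^{\iota'}\big).
$$
Let $\delta=\alpha/(s_i+D)$, so that $P\delta\geq1$. By the definition of the norms and \eqref{rough},
$$
t^{P-1}\|v^\iota_t\|_{s_i-\alpha,N-i}\leq t^{P-1}\|v^\iota_t\|_{s_i,N-i}^{1-\delta}\|v^\iota_t\|_{-D,N-i}^{\delta}\leq CM_\iota^{1-\delta}.
$$
Lemma \ref{L2}, \eqref{prod} and \eqref{count} now give $M_\iota\leq C(M_\iota^{1-\delta}+\sum'M_{\iota'})$. By induction $M_\iota\leq C$. Thus $v^\iota_t$ satisfies \eqref{qb}, uniformly in $\eta$.

\emph{Step 3: equicontinuity.} Apply Steps 1 and 2 to $b^\eps$. We claim that the functions $(t,x,y,\theta)\mapsto v^\iota_t(y)$, indexed by $(\eps,\eta)$, are equicontinuous at each point with $t>0$. They are uniformly H\"older in $y$ for $t$ bounded away from $0$. So it suffices to treat $\int gv^\iota_t=\int U^\iota_0v_0$ for a fixed $g\in C_c^\infty$. This integral is Lipschitz in $x$ by \eqref{back2}. It is locally Lipschitz in $t>0$ by the forward equation and Step 2.

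It remains to consider $\theta$. By dominated convergence, for every $R$ and $|\iota|\leq k$,
\be\label{cont}
\sup_\eps\int_0^T\sup_{|y|\leq R}|\prt^\iota_\theta b^\eps_{\theta'}-\prt^\iota_\theta b^\eps_\theta|(r,y)\,\df r\to0,\qquad\theta'\to\theta .
\ee
Let $\tilde Y$ be a weak solution of \eqref{Y} started at $x$, with another drift $\tilde b$ of linear growth. It\^o's formula gives
\be\label{cmp}
\E g(\tilde Y_t)-U_0(x)=\int_0^t\E\big[(\tilde b-b^\eps_\theta)(r,\tilde Y_r)\cdot\nabla U_r(\tilde Y_r)\big]\df r .
\ee
Take $\tilde b=b^\eps_{\theta'}$ and use \eqref{back}, \eqref{cont} and the moment bounds. This proves equicontinuity of $U_0(x)$ in $\theta$, uniformly in $t\leq T$ and $|x|\leq2$.

For $\iota\neq0$ we use \eqref{duh}. Since $|\iota'|<k$, \eqref{back} shows that $\nabla U^{\iota'}$ is Lipschitz in $\theta$, locally uniformly in space. Hence $h$ is continuous in $\theta$ in the sense of \eqref{cont}. Moreover, the functions $h_r$ are locally equicontinuous in $y$ and have a common polynomial bound. Up to an arbitrarily small error in the expectations, they can therefore be replaced by finitely many functions from $C_c^\infty$. The case $\iota=0$ applies to these, and the claim follows.

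\emph{Step 4: the limit.} By the Arzel\`a--Ascoli theorem, weak convergence of the laws now implies locally uniform convergence of the densities and of their $\theta$-derivatives. Letting $\eta\to0$ gives the kernel for $b^\eps$. Formula \eqref{cmp} with $\tilde b=b^{\eps'}_\theta$, together with \eqref{back}, shows that the laws converge as $\eps\to0$. Call the limiting density $q$; it inherits \eqref{qb}. Formula \eqref{cmp} with $\tilde b=b_\theta$ identifies $q$ as the density of any weak solution. Points with $|x|\geq1$ are handled by a translation, which only changes $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The drift is continuous and grows at most linearly, so a weak solution exists by the usual tightness argument for mollified drifts.

Fix $(x_0,\theta_0)$. The function $\bar a=a_{\theta_0}*\varphi$ is Lipschitz, and $\|\bar a-a_{\theta_0}\|_\infty\leq C$. For a given path $J$ define $\xi$ and $R$ by
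\be\label{R}
\xi_t=x_0+\int_0^t\bar a(\xi_r)\df r+J_t,\qquad R=\sup_{t\leq T}\br{\xi_t}\leq C\Big(\br{x_0}+\sup_{t\leq T}|J_t|\Big).
\ee
Put
$$
b_\vartheta(t,y)=a_{\theta_0+R^{-\ell}\vartheta}(\xi_t+y)-\bar a(\xi_t),
$$
with $\vartheta$ in a sufficiently small ball about $0$. By \textbf{A}, this drift and the restriction of $\mu$ to $\{|u|\leq1\}$ form an admissible pair. Its constant does not depend on $J$, $x_0$ or $\theta_0$.

Let $X$ be any weak solution of \eqref{sde} with $\theta=\theta_0+R^{-\ell}\vartheta$. The process $Z^0$ remains a L\'evy process when the filtration is enlarged by $\sigma(J)$. So, conditionally on $J$, the process $X-\xi$ solves \eqref{Y}. By Proposition \ref{P1}, the conditional density of $X_t$ is
\be\label{pJ}
p^{\theta,J}_t(x,y)=q_t^{R^\ell(\theta-\theta_0)}(x-x_0,y-\xi_t).
\ee
This function does not depend on the choice of $(x_0,\theta_0)$, since for each path $J$ it is the limit of the conditional densities for the drifts $a_\theta*\varphi_{[\eps]}$.

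In particular, the one-dimensional distributions of a solution are determined by its initial law. This implies uniqueness in law and the Markov property \cite[Theorem 4.4.2]{EK}.

Evaluate the derivatives of \eqref{pJ} at $(x_0,\theta_0)$, which is an arbitrary point. By \eqref{qb} and \eqref{R},
$$
\|\prt^\iota_\theta p^{\theta,J}_t(x,\cdot)\|_{s_{|\iota|},0}\leq Ct^{-P}\Big(\br x+\sup_{r\leq T}|J_r|\Big)^{\ell|\iota|}.
$$
The right-hand side is integrable by \textbf{A}(ii). By \eqref{pJ}, $\prt^\iota_\theta p^{\theta,J}$ is continuous in $(x,y,\theta)$, and it is jointly continuous at every time at which $J$ does not jump. A given time is almost surely not a jump time. By dominated convergence, $p^\theta_t=\E p^{\theta,J}_t$ has jointly continuous derivatives
\be\label{dE}
\prt^\iota_\theta p^\theta_t(x,y)=\E\,\prt^\iota_\theta p^{\theta,J}_t(x,y).
\ee
Taking $s_0$ close to $\beta-\ba$ gives \eqref{hold}.
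\end{proof}

\section{Proof of Theorem \ref{T2}}

We have to bound $\prt^\iota_\theta q$ in terms of $q$ itself. We first do this over a short time $\tau$. Put
$$
\rho=\tau^{1/(1-\beta_*)},\qquad\omega=(\beta_*-\ba)/6 .
$$
Up to a small error, the density is almost constant on balls of radius $\rho^{1-\omega}$ (Lemma \ref{L3}), and its derivatives are controlled by the mass of such a ball (Lemma \ref{L4}). In both lemmas $(\mu,b)$ is admissible and $b$ is smooth. By a time shift, they apply to any interval of length $\tau$.

The first lemma adapts Hamilton's argument for the heat equation \cite{Ha}, which is based on the function $w\log(\bar w/w)$, to mollifications of the density.

\begin{lem}\label{L3}
For each $L\geq1$ there are $\tau_0>0$ and $C$ such that, for $\tau\leq\tau_0$ and all $x$,
$$
q_\tau(x,y')\leq C\big(q_\tau(x,y)+\rho^L\big)\quad\text{whenever }|y-y'|\leq2\rho^{1-\omega}.
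$$
\end{lem}

\begin{proof}
By Steps 3 and 4 above, it suffices to prove this for $v_\tau$, where $v$ solves \eqref{F} with $f=0$ and $v_0$ is an arbitrary probability density in $C_c^\infty$. Let $\cA=\prt_t-\cL^*+b\cdot\nabla$. Let $\phi$ be the probability density proportional to $e^{-\br y}$. For $r\in(0,\rho]$ and a unit vector $\mathbf e$ put
$$
w=w^r=v*\phi_{[r]}+\rho^L,\qquad W=r\,\mathbf e\cdot\nabla w .
$$
Then $r|\nabla w|\leq w$ and $r^2|\nabla^2w|\leq Cw$. In particular, $w(y-u)\leq e\,w(y)$ for $|u|\leq r$. Set
$$
\bar w=e(1+\phi(0))r^{-d},\qquad\Lambda=\log(\bar w/r^L),\qquad H(w)=w\log(\bar w/w).
$$
We have $1\leq\Lambda\leq C\log(e/r)$, $w\leq H(w)\leq\Lambda w$ and $0\leq H'(w)\leq\Lambda$.

The functions $\cA w$ and $\cA W$ are sums of commutators \eqref{comm} with the kernels $\phi_{[r]}$ and $(\mathbf e\cdot\nabla\phi)_{[r]}$. By \eqref{mod}, $|b(y)-b(z)|\leq Cr^{\beta_*}\br{(y-z)/r}$. Moreover, $\br y\phi(y)\leq\Lambda(\phi(y)+Ce^{-\Lambda})$ and $r^{-d}e^{-\Lambda}\leq\rho^L$. Hence
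\be\label{Aw}
|\cA w|+|\cA W|\leq Cr^{\beta_*-1}\Lambda w .
\ee
Writing $\tilde w=w(y-u)$, we also have
\be\label{AH}
\begin{aligned}
\cA H(w)-H'(w)\cA w&=\int\big[H(w)+H'(w)(\tilde w-w)-H(\tilde w)\big]\mu(\df u)\\
&\geq\frac1{2ew}\int_{|u|\leq r}(\tilde w-w)^2\mu(\df u),
\end{aligned}
\ee
because $H''(w)=-1/w$.

For $\eps\in(0,1]$ and $t\leq\tau$ consider
$$
F=\frac t\tau(W-\eps w)-\frac\eps\Lambda H(w).
$$
It is negative at $t=0$ and for large $|y|$. At a positive maximum in $y$ we have $W>\eps w$, so Lemma \ref{L1} applies to $w$ with $B=w(y)$. Note that $\tau^{-1}=\rho^{\beta_*-1}\leq r^{\beta_*-1}$. By \eqref{Aw} and \eqref{AH}, at such a point
$$
\prt_tF\leq\cA F\leq w\big(Cr^{\beta_*-1}\Lambda-c\,\eps^5r^{-\alpha}\Lambda^{-1}\big).
$$
Since $\Lambda^2r^{\beta_*-\ba}\leq Cr^{5\omega}$, the right-hand side is negative for $\eps=C_3r^\omega$ with $C_3$ large. Choose $\tau_0$ so small that this $\eps$ is at most $1/8$ for all $r\leq\rho$. Then $\sup_yF$ cannot become positive, and $W\leq2\eps w$ at $t=\tau$. Thus
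\be\label{flat}
|\nabla\log w^r_\tau|\leq2C_3r^{\omega-1},\qquad0<r\leq\rho .
\ee

Finally, $w^r_\tau*\phi_{[r/2]}=w^{r/2}_\tau*\phi_{[r]}$. By \eqref{flat} and the exponential decay of $\phi$, the logarithm of this function differs by at most $Cr^\omega$ from each of $\log w^r_\tau$ and $\log w^{r/2}_\tau$. Summing over $r=2^{-n}\rho$ gives $|\log(v_\tau+\rho^L)-\log w^\rho_\tau|\leq C$. Together with \eqref{flat} for $r=\rho$, this proves the lemma.
\end{proof}

\begin{lem}\label{L4}
For each $L\geq1$ there is $\tau_0>0$ such that, for $\tau\leq\tau_0$, $|\iota|\leq k$, $N\geq0$ and all $x,y$,
\begin{align}
|\prt^\iota_\theta q_\tau(x,y)|&\leq C_N\rho^{-k-d}\br x^{k+N}\br y^{-N},\label{tail}\\
|\prt^\iota_\theta q_\tau(x,y)|&\leq C_L\rho^{-2k-d}\br x^k\big(q_\tau(x,y)+\rho^L\big).\label{short}
\end{align}
\end{lem}

\begin{proof}
We split off a part of the noise whose size at time $\tau$ is $\rho$. Since $\tau\rho^{-\alpha}=\rho^{\ba-\beta_*}\geq1$, condition \textbf{N}(i) gives $\tau V(\rho)\geq\rho^2/K$. Let $\rho'\leq\rho$ be the least radius with $\tau V(\rho')\geq\rho^2/K$. Choose a convex combination $\mu'$ of the restrictions of $\mu_0$ to $\{|u|<\rho'\}$ and to $\{|u|\leq\rho'\}$ such that $\tau\int|u|^2\mu'(\df u)=\rho^2/K$. Realize $Z^0$ as $Z'+Z''$, where $Z'$ and $Z''$ are independent L\'evy martingales with L\'evy measures $\mu'$ and $\mu-\mu'$.

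The L\'evy measure $\hat\mu$ of the process $t\mapsto\rho^{-1}Z'_{\tau t}$ is carried by the unit ball and has second moment $1/K$. If $\rho r<\rho'$, its second moment over $\{|u|\leq r\}$ is $\tau\rho^{-2}V(\rho r)\geq r^{2-\alpha}/K$. Otherwise this moment is $1/K$. Inequality \textbf{N}(ii) passes to open balls and to convex combinations. So $\hat\mu$ satisfies \textbf{N} with $c_0=1/K$.

Fix $\theta$ and condition on $Z''$. Define
$$
\xi_t=x+\int_0^tb_\theta(r,\xi_r)\df r+Z''_t,\qquad R=\sup_{t\leq\tau}\br{\xi_t}.
$$
All moments of $R/\br x$ are bounded uniformly in $x$ and $\tau$. If $Y$ solves \eqref{Y} with parameter $\theta+\rho\vartheta/R$ and $Y_0=x$, then $\hat Y_t=(Y_{\tau t}-\xi_{\tau t})/\rho$, $t\leq1$, solves \eqref{Y} with L\'evy measure $\hat\mu$ and drift
$$
\hat b_\vartheta(t,y)=\frac\tau\rho\Big[b_{\theta+\rho\vartheta/R}(\tau t,\xi_{\tau t}+\rho y)-b_\theta(\tau t,\xi_{\tau t})\Big].
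$$
We have $[f(\xi+\rho\,\cdot)]_s\leq\rho^{\min(s,1)}[f]_s$ and $\tau/\rho=\rho^{-\beta_*}$, so $[\hat b_\vartheta]_\beta\leq K$. Also $\hat b_0(t,0)=0$. Each derivative of positive order in $\vartheta$ carries a factor of at most $\tau/R$. Hence $(\hat\mu,\hat b)$ is admissible on a small ball about $0$, with a non-random constant independent of $x,\theta,\tau$.

Apply \eqref{qb} at time $1$ and average over $Z''$, as in the proof of \eqref{dE}. This gives
\be\label{loc}
|\prt^\iota_\theta q_\tau(x,y)|\leq C_N\rho^{-k-d}\,\E\Big[R^k\big\langle(y-\xi_\tau)/\rho\big\rangle^{-N}\Big].
\ee
Since $\br y\leq2R\br{(y-\xi_\tau)/\rho}$, we obtain \eqref{tail}.

For \eqref{short}, take $N=L/\omega$. The events $\{R>\br x/\rho\}$ and $\{|y-\xi_\tau|>\rho^{1-\omega}\}$ contribute at most $C\br x^k\rho^L$ to the expectation in \eqref{loc}. The rest is at most $\br x^k\rho^{-k}\P(|y-\xi_\tau|\leq\rho^{1-\omega})$. For small $\tau$, the moment bound for $\hat Y_1$ gives $\P(|Y_\tau-\xi_\tau|\leq\rho^{1-\omega}\mid Z'')\geq1/2$. By Lemma \ref{L3},
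$$
\P(|y-\xi_\tau|\leq\rho^{1-\omega})\leq2\P(|y-Y_\tau|\leq2\rho^{1-\omega})\leq C\big(q_\tau(x,y)+\rho^L\big).
$$
This proves \eqref{short}.
\end{proof}

\begin{prop}\label{P2}
Let $(\mu,b)$ be admissible, $0<t_0\leq T$ and $\delta\in(0,1)$. Then
$$
|\prt^\iota_\theta q^\theta_t(0,y)|\leq C\,q^\theta_t(0,y)^{1-\delta},\qquad t\in[t_0,T],\quad y\in\R^d,\quad|\iota|\leq k .
$$
\end{prop}

\begin{proof}
By Proposition \ref{P1} we may assume that $b$ is smooth. Fix $L$ and let $\tau=t/n$, where $n\geq T/\tau_0$. Write $q_t$ as the composition of $n$ transition kernels over intervals of length $\tau$. By \eqref{tail}, we may differentiate under the integral sign. This produces at most $n^k\leq C\rho^{-k}$ terms. After merging adjacent undifferentiated kernels, each term has the form
$$
\int\prod_{l=1}^{n'}Q_l(y_{l-1},y_l)\,\df y_1\cdots\df y_{n'-1},\qquad y_0=0,\quad y_{n'}=y,\quad n'\leq2k+1 .
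$$
Every $Q_l$ satisfies \eqref{tail}. For a merged kernel, this follows from \eqref{tail} on its last interval and the moment bounds for $Y$.

Consider first the region where $\br{y_l}>1/\rho$ for some $l<n'$. There $1\leq\rho^L\prod_{l<n'}\br{y_l}^L$. Apply \eqref{tail} to $Q_l$ with exponent $N_l$, where $N_{n'}=0$ and $N_l=N_{l+1}+k+L+d+1$. The contribution of this region is then at most $C\rho^{L-n'(k+d)}$.

The remaining region has volume at most $C\rho^{-2kd}$. On it, \eqref{short} bounds each differentiated kernel by $C\rho^{-3k-d}(q+\rho^L)$, where $q$ is the corresponding transition kernel. Expand the product. By the Chapman--Kolmogorov equation, the product that contains only transition kernels integrates to at most $q_t(0,y)$. Every other product contains $\rho^L$, and its transition kernels are at most $C\rho^{-2k-d}$ by \eqref{tail}.

Altogether,
$$
|\prt^\iota_\theta q_t(0,y)|\leq C_L\rho^{-M}\big(q_t(0,y)+\rho^L\big),\qquad\rho=(t/n)^{1/(1-\beta_*)},
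$$
where $M=M(k,d)$ does not depend on $L$. Take $L\geq M/\delta$. If $q_t(0,y)=0$, let $n\to\infty$. Otherwise choose $n$ so that $\rho^L$ is comparable to $q_t(0,y)$. This is possible because $q_t(0,y)\leq C$ and $t\geq t_0$, and it gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Use \eqref{pJ} with $(x_0,\theta_0)=(x,\theta)$. Proposition \ref{P2} and \eqref{qb} give
\be\label{key}
|\prt^\iota_\theta p^{\theta,J}_t(x,y)|\leq C_\delta R^{\ell|\iota|}p^{\theta,J}_t(x,y)^{1-\delta},\qquad p^{\theta,J}_t(x,y)\leq C_N\br{y-\xi_t}^{-N}.
\ee
In particular, $\prt^\iota_\theta p^{\theta,J}_t$ vanishes wherever $p^{\theta,J}_t$ does. So \eqref{dE} gives \eqref{rep} when $p^\theta_t(x,y)>0$. When $p^\theta_t(x,y)=0$, we have $p^{\theta,J}_t(x,y)=0$ almost surely, and both sides of \eqref{rep} vanish.

Taking $\delta=1/(2\gamma)$ in \eqref{key}, we get
$$
\E^\theta_x\big[|\Xi^\iota_t|^\gamma\,\big|\,J\big]\leq CR^{\gamma\ell|\iota|}\int p^{\theta,J}_t(x,y)^{1/2}\df y\leq CR^{\gamma\ell|\iota|}.
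$$
Now \eqref{mom} follows from \eqref{R} and Jensen's inequality. By \eqref{qb}, the identity $\int p^{\theta,J}_t\df y=1$ can be differentiated under the integral sign. Hence $\Xi^\iota_t$ and $G^{\iota,\theta}_t(x,X_t)$ have mean zero. If $\ell=0$, the last assertion follows from \eqref{dE}, \eqref{key} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Remark \ref{R1}]
On $\{p>0\}$, the derivative $\prt^\iota_\theta\log p$ is a linear combination of products $G^{\iota_1,\theta}_t\cdots G^{\iota_n,\theta}_t$ with $\iota_1+\dots+\iota_n=\iota$. For $m=1$ and $\iota=2$ it equals $G^{2,\theta}_t-(G^{1,\theta}_t)^2$. H\"older's inequality with the exponents $|\iota|/|\iota_j|$ and \eqref{mom} give \eqref{logmom}.
\end{proof}

\section{Proof of Theorem \ref{T3}}

Conditions \textbf{N} and \textbf{A} are immediate. Since $\beta>\ba$, Theorem \ref{T1} with $k=0$ gives a continuous transition density, which is bounded for $t$ in compact subsets of $(0,\infty)$.

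Let $q$ be the kernel for $b=a_0$ and the restriction of $\mu$ to $[-1,1]$. By Lemma \ref{L2} and mollification, the functions $\int\varphi(x)q_t(x,\cdot)\df x$, $0<t\leq1$, are uniformly H\"older continuous. They converge weakly to $\varphi$ as $t\to0$, so they are positive at $0$ for small $t$. Since $p^0_t\geq e^{-t\mu(|u|>1)}q_t$, there are points with $p^0_t(x,0)>0$.

Fix such a point $(t_*,x)$. We examine the density at the scales $y\sim r$ and $\theta\sim r^{\ba}$ as $r\to0$. For $\zeta\in C_c^\infty(0,\infty)$ put
$$
w^\theta_\zeta(y)=\int\zeta(t)p^\theta_t(x,y)\df t .
$$
This function is bounded and continuous in $(\theta,y)$. Let $\cL$ now be the generator of $Z$, and let $A(y)=y_+^\beta\chi(y)$. Dynkin's formula gives
\be\label{weak}
\int w^\theta_\zeta\,(-\cL h-\theta h')\df y=\int w^\theta_{\zeta'}h\,\df y+\int w^\theta_\zeta Ah'\df y,\qquad h\in\cS .
\ee
The symbol of $-\cL$ is
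$$
\psi(\lambda)=\frac{2\Gamma(1-\alpha)}\alpha\operatorname{Re}\big((1+\mathrm i\lambda)^\alpha-1\big).
$$
Therefore $r^\alpha\psi(\lambda/r)\to c_\alpha\lambda^\alpha$ in $C^\infty[1,2]$ as $r\to0$, with $c_\alpha>0$.

Let $\cS_0$ be the space of functions $g(y)=\int e^{\mathrm i\lambda y}\hat g(\lambda)\df\lambda$ with $\hat g$ smooth and supported in $[1,2]$. Fix $\vartheta\in\R$ and put $\theta=\vartheta r^{\ba}$. Let $T_r$ be the Fourier multiplier $(r^\alpha\psi(\lambda/r)-\mathrm i\vartheta\lambda)^{-1}$ on $\cS_0$, and let $T_0$ be the multiplier $(c_\alpha\lambda^\alpha-\mathrm i\vartheta\lambda)^{-1}$. Then $T_r^ng\to T_0^ng$ in $\cS$ for every $n$. The function $h=r^\alpha(T_rg)_{[r]}$ solves $-\cL h-\theta h'=g_{[r]}$. Since $\beta-\ba=k\ba$, identity \eqref{weak} becomes
$$
\int w^\theta_\zeta g_{[r]}\df y=r^\alpha\int w^\theta_{\zeta'}(T_rg)_{[r]}\df y+r^{k\ba}\int_0^\infty w^\theta_\zeta(ry)\,y^\beta\chi(ry)(T_rg)'(y)\df y .
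$$
Both integrals on the right are bounded as $r\to0$. Apply the same identity to the first of them, with $(\zeta',T_rg)$ in place of $(\zeta,g)$, and repeat. This shows that the first term is $O(r^{\alpha+k\ba}+r^{n\alpha})$ for every $n$, and hence $o(r^{k\ba})$. By dominated convergence in the second term,
\be\label{lim}
r^{-k\ba}\int w_\zeta^{\vartheta r^{\ba}}g_{[r]}\df y\to w^0_\zeta(0)F(\vartheta),\qquad F(\vartheta)=\int_0^\infty y^\beta(T_0g)'(y)\df y .
\ee
On $\lambda>0$ we have $\int_0^\infty y^\beta e^{\mathrm i\lambda y}\df y=\Gamma(\beta+1)(-\mathrm i\lambda)^{-\beta-1}$ in the sense of distributions. Thus, with a constant $c_\beta\neq0$,
$$
F(\vartheta)=c_\beta\int_1^2\frac{\lambda^{-\beta}\hat g(\lambda)}{c_\alpha\lambda^\alpha-\mathrm i\vartheta\lambda}\df\lambda .
$$
Choose $\hat g\geq0$ not identically zero. Then $F(0)\neq0$, while $F(\vartheta)\to0$ as $\vartheta\to\infty$.

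Suppose that $\prt^k_\theta p$ exists and is continuous near $(t_*,x,0,0)$. Choose $\zeta\geq0$ supported so close to $t_*$ that $w^0_\zeta(0)>0$ and $\prt^k_\theta w^\theta_\zeta(y)$ is continuous near $(\theta,y)=(0,0)$. Consider the normalized difference
$$
D_r(y)=r^{-k\ba}\sum_{l=0}^k(-1)^{k-l}\binom kl w_\zeta^{l\vartheta r^{\ba}}(y).
$$
For small $r$ it is uniformly bounded on a fixed neighbourhood of $y=0$, and it has a finite limit as $(r,y)\to(0,0)$. Outside this neighbourhood $D_r=O(r^{-k\ba})$, while the integral of $|g_{[r]}|$ over that set is $O(r^n)$ for all $n$. Since $\int g\,\df y=0$, it follows that $\int D_rg_{[r]}\df y\to0$. By \eqref{lim},
$$
\sum_{l=0}^k(-1)^{k-l}\binom klF(l\vartheta)=0\qquad\text{for every }\vartheta .
$$
Letting $\vartheta\to\infty$ gives $F(0)=0$, a contradiction.\qed

\end{document}
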